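\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dn}[1]{[\![#1]\!]}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{When Can Progressive Training Beat Backpropagation?\\
The Optimal Number of Layer Evaluations for Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
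We determine, up to a constant factor, how many layer evaluations are needed to find a stationary point of a smooth residual network of depth $B$ at high accuracy. The theory of Randomized Progressive Training charges a step only for the layers that it updates, although their gradients depend on the whole network. We charge every forward and backward evaluation. If each residual branch is $r$-Lipschitz, $r\ge 1/B$, the optimal method makes the progress of one gradient step with $\min\{B,rB^{3/2}\}$ evaluations, plus an unavoidable term for the curvature of a layer in its own weights. This saves a factor of up to $\sqrt B$ over backpropagation. The method, Cached Subnetwork Training (CST), sends only changes of activations and backward signals through random subnetworks. A matching lower bound holds for all randomized algorithms, so nothing beats backpropagation once $r\ge B^{-1/2}$. Finally, randomization is necessary: in the worst case, no deterministic method saves more than a constant factor at any of these scales.
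\end{abstract}

\section{Introduction}

A gradient step for a deep network passes through every layer twice. Progressive Training (PT) \cite{karras} tries to avoid this expense by working with a part of the model most of the time. Szlendak, Gasanov and Richt\'arik \cite{rpt} proved convergence of a randomized variant, RPT, by viewing it as coordinate descent. In their cost model, an update of block $k$ has a price $c_k$, and the other blocks are free.

A neural network does not supply partial gradients at that price. Consider the objective
\begin{equation}\label{eq:forward}
f(x)=\ell(z_B),\qquad z_k=z_{k-1}+\phi_k(z_{k-1},x_k),\quad k=1,\dots,B,
\end{equation}
where $x\in\RR^{d_1}\times\dots\times\RR^{d_B}$ and the input $z_0$ is fixed. The activation $z_k\in\RR^D$ may stack all training examples. Write $\bJ_k=\partial_z\phi_k$ and $\bK_k=\partial_{x_k}\phi_k$. Backpropagation computes
\begin{equation}\label{eq:backward}
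\lambda_B=\nabla\ell(z_B),\qquad
\lambda_{k-1}=\big(\bI+\bJ_k(z_{k-1},x_k)\big)^\top\lambda_k,\qquad
\nabla_kf(x)=\bK_k(z_{k-1},x_k)^\top\lambda_k .
\end{equation}
Thus $\nabla_kf$ depends on all earlier layers through $z_{k-1}$ and on all later layers through $\lambda_k$. This leaves the basic question open. \emph{Once all passes are paid for, can training parts of a network be cheaper than training all of it, and by how much?}

\subsection{Existing literature}

The closest work is \cite{rpt} and its successor Drop-Muon \cite{drop}. Drop-Muon charges for truncated backpropagation and optimizes the sampling distribution within one family of methods. Its savings come from differences between the smoothness constants of the layers. Stochastic depth \cite{huang} and progressive subnetwork training \cite{raptr} skip residual branches, which changes the objective while branches are being skipped. Other methods use predicted or delayed backward signals \cite{jaderberg,huo}, or subsample the backward computation \cite{oktay}. We know of no lower bound that applies to all these methods.

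Our algorithm borrows the recursive estimation of differences from SARAH and SPIDER \cite{sarah,spider}, and random resets from PAGE \cite{page}. These methods sample data. Their extension to nested compositions \cite{zhangxiao} visits every level at every step, whereas we sample the levels themselves. The independence of a layer's mask from its input is used as in randomized Euler schemes \cite{jentzen}.

Our lower bounds build on the chain functions and soft projections of \cite{carmon}, a smooth selector in the spirit of \cite{arjevani}, and the deterministic adversary of \cite{ws}. We also spread a hidden direction thinly over many oracles. We recall this device from recent work on individually smooth finite sums and claim no priority for it. The new element is that our hardest instances have linear, orthogonal layers, and the difficulty lies in passing a signal through them.

\subsection{Our contributions and organization of the paper}

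Table~\ref{tab} summarizes the answer. In it, $r$ is the Lipschitz constant of a residual branch, $L$ measures the curvature that acts through the activations, and $\nu$ measures the curvature of a layer in its own weights.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Residual scale & Deterministic methods & Randomized methods\\
\midrule
$r=1/B$ & $BL+B\nu$ & $\sqrt B\,L+B\nu$\\
$r=B^{-\alpha}$, $\frac12<\alpha<1$ & $BL+B\nu$ & $B^{3/2-\alpha}L+B\nu$\\
$r\ge B^{-1/2}$ & $BL+B\nu$ & $BL+B\nu$\\
\bottomrule
\end{tabular}
\caption{Optimal number of evaluations needed to reach $\E\norm{\nabla f}^2\le\varepsilon$, in units of $\delta^0/\varepsilon$, where $\delta^0$ bounds the initial suboptimality. All entries are tight up to constants in the parameter ranges of Section~\ref{sec:lower}.}
\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:model} we define a cost model that counts every access to a layer, and the quantity $L_\star$ that governs it.
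\item In Sections~\ref{sec:cst} and~\ref{sec:analysis} we present CST and show that it attains the last column of the table. It finds stationary points of the full objective, and its speedup needs no heterogeneity among the layers.
\item In Section~\ref{sec:lower} we prove the lower bounds for both columns. They show that randomization, introduced in \cite{rpt} to make PT analyzable, is needed for any worst-case gain in this model. They also show that the gain ends at the scale $B^{-1/2}$, which is known as the critical scale for random initialization \cite{marion}.
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:scope} discusses the limits of the results.

\subsection{Assumptions}

The following bounds hold for every $k$ and all arguments. Matrix norms are operator norms.

\begin{assumption}\label{as:layers}
For some $r\ge1/B$ and $\Lambda\ge0$,
\[
\norm{\bJ_k}\le r,\qquad \norm{\bI+\bJ_k}\le1+\Lambda/B,\qquad \norm{\bK_k}\le B^{-1/2}.
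\]
\end{assumption}
The second bound excludes exploding signals. It follows from the first when $r\le\Lambda/B$. The third bound only fixes the unit in which activations are measured.

\begin{assumption}\label{as:smooth}
The loss satisfies $\norm{\nabla\ell}\le G$, its gradient is $L$-Lipschitz, and
\begin{align*}
G\norm{\bJ_k(z,x_k)-\bJ_k(z',x_k')}&\le \tfrac LB\norm{z-z'}+\tfrac L{\sqrt B}\norm{x_k-x_k'},\\
G\norm{\bK_k(z,x_k)-\bK_k(z',x_k')}&\le \tfrac L{\sqrt B}\norm{z-z'}+\nu\norm{x_k-x_k'}.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:gap}
$f^*=\inf f$ is finite and $f(x^0)-f^*\le\delta^0$.
\end{assumption}

For example, let $\phi_k(z,x_k)=\frac1B\psi_k(z,\sqrt Bx_k)$, where $\psi_k$ and $\ell$ have bounded first and second derivatives. Then $r=O(1/B)$ and $\Lambda,L,G=O(1)$. If the branches are affine in their own weights, then $\nu=0$.

We treat $\Lambda$ as a constant. The symbols $C$, $c$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve positive constants that depend only on $\Lambda$. The lower bounds hold already for $\Lambda=0$.

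\section{Layer Complexity}\label{sec:model}

\subsection{Cost model}

\begin{definition}
A \emph{layer call} takes an arbitrary tuple $(k,z,x_k,\lambda)$ and returns $\phi_k(z,x_k)$, $\bJ_k(z,x_k)^\top\lambda$ and $\bK_k(z,x_k)^\top\lambda$. A \emph{loss call} takes an arbitrary $z$ and returns $\ell(z)$ and $\nabla\ell(z)$. The \emph{cost} of an algorithm is its total number of calls.
\end{definition}

The arguments of a call need not come from an actual pass, and all other computation is free. The model therefore includes growing, freezing and dropping layers, as well as auxiliary heads and stale or synthetic gradients. Backpropagation costs $2B+1$.

\subsection{Key quantity: $L_\star$}

For a sequence $y=(y_0,\dots,y_B)$ in $\RR^D$ and a parameter vector $h$, put
\[
\dn{y}^2=\norm{y_B}^2+\frac1B\sum_{k=0}^{B-1}\norm{y_k}^2,\qquad |h|=\frac1{\sqrt B}\sum_{k=1}^B\norm{h_k}.
\]
Let $z(x)$ be the activations in \eqref{eq:forward}. Let $\lambda[y,x]$ be the backward signals in \eqref{eq:backward} when $z$ is replaced by $y$.

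\begin{lemma}\label{lem:basic}
Let $h=x'-x$. For all $k$ and all sequences $y,y'$:
\begin{enumerate}
\item[(a)] $\norm{z_k(x')-z_k(x)}\lesssim|h|$;
\item[(b)] $\norm{\lambda_k[y,x]}\lesssim G$ and $\norm{\lambda_k[y',x']-\lambda_k[y,x]}\lesssim L(\dn{y'-y}+|h|)$;
\item[(c)] $f(x')-f(x)-\inp{\nabla f(x)}{h}\lesssim L|h|^2+\nu\norm h^2$.
\end{enumerate}
\end{lemma}

Part (c) gives the global smoothness constant $O(L+\nu)$ and the block constants $O(L/B+\nu)$. Hence gradient descent costs $O(B+B(L+\nu)\delta^0/\varepsilon)$. If a partial gradient cost one call, as in \cite{rpt}, serial randomized coordinate descent \cite{nesterov} would reduce the second term to $O((L+B\nu)\delta^0/\varepsilon)$. The true cost lies between these two bounds.

\begin{definition}
$p_\star=\min\{1,r\sqrt B\}$ and $L_\star=p_\star L+\nu$.
\end{definition}

We will show that the optimal cost is that of $\Theta(L_\star\delta^0/\varepsilon)$ full passes.

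\section{Cached Subnetwork Training (CST)}\label{sec:cst}

\subsection{Cached gradients}

CST stores approximate activations $\hat z$ and approximate backward signals $\hat\lambda$. They always satisfy $\hat z_0=z_0$ and $\hat\lambda_B=\nabla\ell(\hat z_B)$. One call then gives the estimate
\[
g_k=\bK_k(\hat z_{k-1},x_k)^\top\hat\lambda_k
\]
of $\nabla_kf(x)$. The task is to keep both caches accurate while visiting few layers.

\subsection{CST}

\begin{definition}
Let $S\subseteq[B]$ and $p\in(0,1]$. A \emph{layer sketch} is a vector $\omega\in\RR^B$ with independent entries. For $k\in S$, $\omega_k=1$. For $k\notin S$, $\omega_k=1/p$ with probability $p$, and $\omega_k=0$ otherwise.
\end{definition}

\begin{algorithm}[h]
\caption{Cached Subnetwork Training}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x=x^0$; stepsize $\gamma$; integers $b\in[B]$ and $T$. Put $p=b/B$.
\STATE Compute $\hat z,\hat\lambda$ exactly by backpropagation at $x$
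\FOR{$t=0,\dots,T-1$}
\STATE Draw $S\subseteq[B]$ uniformly among the sets of size $b$
\STATE Set $x_k^+=x_k-\frac\gamma pg_k$ for $k\in S$, and $x_k^+=x_k$ otherwise
\STATE Set $Y=\norm{x^+-x}^2/(\gamma G)^2$
\STATE With probability $\frac{p+Y}{1+Y}$, \emph{reset}: compute $\hat z^+,\hat\lambda^+$ exactly at $x^+$
\STATE Otherwise, draw independent layer sketches $\omega,\omega'$ and apply \eqref{eq:fwd} and \eqref{eq:bwd}
\STATE $(x,\hat z,\hat\lambda)\leftarrow(x^+,\hat z^+,\hat\lambda^+)$ and $x^{t+1}=x$
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$
\end{algorithmic}
\end{algorithm}

The sketched forward pass sets $\hat z^+=\hat z+\Delta$, where $\Delta_0=0$ and
\begin{equation}\label{eq:fwd}
\Delta_k=\Delta_{k-1}+\omega_k\big[\phi_k(\hat z_{k-1}+\Delta_{k-1},x_k^+)-\phi_k(\hat z_{k-1},x_k)\big].
\end{equation}
The sketched backward pass sets $\hat\lambda^+=\hat\lambda+\Delta'$, where $\Delta_B'=\nabla\ell(\hat z_B^+)-\hat\lambda_B$ and
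\begin{equation}\label{eq:bwd}
\Delta'_{k-1}=\Delta'_k+\omega'_k\big[\bJ_k(\hat z^+_{k-1},x_k^+)^\top(\hat\lambda_k+\Delta'_k)-\bJ_k(\hat z_{k-1},x_k)^\top\hat\lambda_k\big].
\end{equation}

\begin{remark}
Like RPT, CST updates a random submodel with inverse-probability weights, although its submodels are not nested. A skipped layer keeps its cached contribution. Only its response to the latest step is sampled, so the sampling noise is proportional to the step.
\end{remark}

\begin{remark}
The increments $\Delta$ and $\Delta'$ are constant between consecutive sampled layers. A binary tree of partial sums therefore maintains the caches with $O(\log B)$ vector additions per call. As in backpropagation, the memory is $O(B)$ activation vectors.
\end{remark}

\section{Analysis of CST}\label{sec:analysis}

\subsection{Convergence results}

We measure the error of the caches by
\[
e=\hat z-z(x),\qquad e'=\hat\lambda-\lambda[\hat z,x],\qquad \cE=L^2\dn e^2+\dn{e'}^2 .
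\]
The backward cache is compared with an exact backward pass along the \emph{cached} activations. This choice avoids any assumption on third derivatives.

\begin{lemma}\label{lem:grad}
There is a constant $C_1$ such that $\norm{g-\nabla f(x)}^2\le C_1\cE$.
\end{lemma}

\begin{lemma}\label{lem:cache}
Let $p\ge p_\star$ and let $\gamma L$ be at most a sufficiently small constant. Conditionally on the current state,
\[
\E\,\cE^+\le(1-p/2)\,\cE+Cp\,\gamma^2L^2\norm g^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:layers}--\ref{as:gap} hold, let $p\ge p_\star$, and let $\gamma=c/(L+\nu/p)$ for a sufficiently small constant $c$. Then CST satisfies
\[
\E\norm{\nabla f(\hat x)}^2\le\frac{8\delta^0}{\gamma T},\qquad
\E[\mathrm{cost}]\lesssim B+bT+\frac{B\delta^0}{\gamma pG^2}.
\]
If also $\norm{\nabla f}^2\ge2\mu(f-f^*)$ everywhere, then $\E[f(x^T)-f^*]\le(1-\min\{\gamma\mu/4,p/8\})^T\delta^0$.
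\end{theorem}

\subsection{Choosing the probability $p$}

Take $b=\lceil p_\star B\rceil$ and $T=\lceil8\delta^0/(\gamma\varepsilon)\rceil$. Then $p_\star\le p\le2p_\star$ and $b/\gamma\asymp BL_\star$, which gives the following bound.

\begin{corollary}\label{cor:upper}
CST achieves $\E\norm{\nabla f(\hat x)}^2\le\varepsilon$ with expected cost
\[
O\Big(B+BL_\star\delta^0\Big(\frac1\varepsilon+\frac1{p_\star^2G^2}\Big)\Big).
\]
For $\varepsilon\le p_\star^2G^2$, this is $O(B+BL_\star\delta^0/\varepsilon)$.
\end{corollary}

\begin{remark}[Shared weights]
Consider $v_k=v_{k-1}+\frac1B\psi_k(v_{k-1},w)$ with one weight vector $w$, as in recurrent networks and discretized neural ODEs. Suppose that the Jacobians of $\psi_k$ and $\ell$ are bounded and Lipschitz. Use $(v,w)$ as the activation, and prepend $B$ layers that each add $x_k/\sqrt{2B}$ to $w$. This network has $r=O(1/B)$, $\nu=0$ and $\norm{\nabla_xf}^2=\frac12\norm{\nabla_wf}^2$. CST therefore gains the full factor $\sqrt B$, even though the layers are nonlinear in $w$.
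\end{remark}

\begin{remark}[Bounded weights]\label{rem:proj}
Suppose that the assumptions hold only for $x_k$ in closed convex sets containing $x_k^0$, and project each update onto its set. The first two bounds of Theorem~\ref{thm:upper} remain true with $\nabla f$ replaced by the gradient mapping with stepsize $\gamma/p$. This covers the branches $\frac1B\mathbf W_k\sigma(z)$ with bounded $\mathbf W_k=\sqrt Bx_k$, when $\sigma$ and its first two derivatives are bounded. Here again $\nu=0$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Fix $B\ge4$, $r\ge1/B$, $\nu\ge0$ and $L,G,\delta^0,\varepsilon>0$. An algorithm is \emph{$\varepsilon$-accurate} if its output satisfies $\E\norm{\nabla f(\hat x)}^2\le\varepsilon$ on every network that obeys Assumptions \ref{as:layers}--\ref{as:gap} with $x^0=0$, in all dimensions. Below, $c$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:rand}
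Suppose that $L_\star\delta^0\le cG^2$ and $\varepsilon\le c\min\{p_\star^2G^2,L_\star\delta^0\}$. Every $\varepsilon$-accurate randomized algorithm has expected cost $\Omega(BL_\star\delta^0/\varepsilon)$ on some network.
\end{theorem}

\begin{theorem}\label{thm:det}
Suppose that $(L+\nu)\delta^0\le cG^2$ and $\varepsilon\le c(L+\nu)\delta^0$. Every $\varepsilon$-accurate deterministic algorithm has cost $\Omega(B(L+\nu)\delta^0/\varepsilon)$ on some network.
\end{theorem}

The difference between the two bounds has a simple cause. Against a deterministic method, the layers that it has not visited can act coherently, and together they transmit a signal of constant size. Against a randomized method, coherent layers would be exposed by a small sample. The layers must instead contribute orthogonal pieces, whose sum has size $r\sqrt B$.

\begin{corollary}
In the range of Theorem~\ref{thm:rand}, CST is optimal among all algorithms, with cost $\Theta(BL_\star\delta^0/\varepsilon)$. In the range of Theorem~\ref{thm:det}, gradient descent with backpropagation is optimal among deterministic algorithms.
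\end{corollary}

\appendix
\section{Proofs}\label{app:proofs}

By \emph{unrolling} we mean the following fact, applied forwards or backwards in $k$. If nonnegative numbers satisfy $a_k\le(1+C/B)a_{k-1}+\beta_k$ for $k\in[B]$, then $a_k\le\exp(C)\,(a_0+\sum_j\beta_j)$. We also use $\dn y\le\sqrt2\max_k\norm{y_k}$.

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Assumption~\ref{as:layers} gives
\[
\norm{z_k(x')-z_k(x)}\le(1+\Lambda/B)\norm{z_{k-1}(x')-z_{k-1}(x)}+\norm{h_k}/\sqrt B .
\]
The claim follows by unrolling.

(b) The first bound follows from $\norm{\nabla\ell}\le G$ by unrolling. For the second, let primes denote evaluation at $(y',x')$. Then $\norm{\lambda'_B-\lambda_B}\le L\norm{y'_B-y_B}$ and
\[
\lambda'_{k-1}-\lambda_{k-1}=(\bI+\bJ_k')^\top(\lambda'_k-\lambda_k)+(\bJ'_k-\bJ_k)^\top\lambda_k .
\]
The last term has norm $\lesssim L(\norm{y'_{k-1}-y_{k-1}}/B+\norm{h_k}/\sqrt B)$. Unroll and apply Cauchy--Schwarz.

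(c) By (a), (b) and \eqref{eq:backward}, for $\tau\in[0,1]$ we have
\[
\norm{\nabla_kf(x+\tau h)-\nabla_kf(x)}\lesssim L|h|/\sqrt B+\nu\norm{h_k}.
\]
Multiply by $\norm{h_k}$, sum over $k$, and integrate over $\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

Let $z,\lambda$ be the exact signals at $x$. Then
\[
g_k-\nabla_kf(x)=\bK_k(\hat z_{k-1},x_k)^\top(\hat\lambda_k-\lambda_k)+\big(\bK_k(\hat z_{k-1},x_k)-\bK_k(z_{k-1},x_k)\big)^\top\lambda_k .
\]
By Lemma~\ref{lem:basic}(b), its norm is $\lesssim B^{-1/2}(\norm{e'_k}+L\dn e+L\norm{e_{k-1}})$. Square and sum over $k$. \qed

\subsection{Proof of Lemma~\ref{lem:cache}}

If $p=1$, every step resets and $\cE^+=0$. Otherwise $p\ge r\sqrt B\ge B^{-1/2}$, so
\begin{equation}\label{eq:p}
r^2/p\le p/B,\qquad 1/(pB)\le p .
\end{equation}
Put $a=\gamma L\le1$, $\kappa=L/G$, $h=x^+-x$ and $\eta=\sqrt p\,\norm h$. Since $h$ has at most $b$ nonzero blocks,
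\begin{equation}\label{eq:eta}
|h|\le\eta,\qquad \kappa^2\eta^2=a^2pY,\qquad \E_S\,\eta^2=\gamma^2\norm g^2 .
\end{equation}
For a sequence $y$, put
\[
Z(y)=\dn y+\Big(\frac1b\sum_{k\in S}(\norm{y_{k-1}}^2+\norm{y_k}^2)\Big)^{1/2}.
\]
Uniform sampling and Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:Z}
\E_S\,Z(y)^2\lesssim\dn y^2,\qquad
\sum_k\frac{\norm{h_k}}{\sqrt B}(\norm{y_{k-1}}+\norm{y_k})\lesssim\eta Z(y).
\end{equation}
In Steps 1--3 we condition on $S$ and on the absence of a reset.

\paragraph{Step 1: forward noise.}
Let $\bar\Delta$ solve \eqref{eq:fwd} with all $\omega_k=1$. As in Lemma~\ref{lem:basic}(a), $\norm{\bar\Delta_k}\lesssim\eta$. Put $N=\Delta-\bar\Delta$ and $\bar z=\hat z+\bar\Delta$. Then
\[
N_k=N_{k-1}+\phi_k(\bar z_{k-1}+N_{k-1},x_k^+)-\phi_k(\bar z_{k-1},x_k^+)+\xi_k,
\]
where $\xi_k$ is $\omega_k-1$ times the bracket in \eqref{eq:fwd}. Given $\omega_1,\dots,\omega_{k-1}$, the vector $\xi_k$ has mean zero. It vanishes for $k\in S$. For $k\notin S$ we have $x_k^+=x_k$, so its conditional second moment is at most $r^2\norm{\Delta_{k-1}}^2/p$. By \eqref{eq:p},
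\[
\E\norm{N_k}^2\le(1+\Lambda/B)^2\,\E\norm{N_{k-1}}^2+\frac{2p}B\big(\E\norm{N_{k-1}}^2+\norm{\bar\Delta_{k-1}}^2\big).
\]
A Taylor expansion at the deterministic point $\bar z_{k-1}$ also gives
\[
\norm{\E N_k}\le(1+\Lambda/B)\norm{\E N_{k-1}}+\frac\kappa{2B}\E\norm{N_{k-1}}^2 .
\]
Unrolling both inequalities yields
\begin{equation}\label{eq:N}
\E\norm{N_k}^2\lesssim p\eta^2,\qquad \norm{\E N_k}\lesssim\kappa\eta^2,\qquad \E\norm{\Delta_k}^2\lesssim\eta^2 .
\end{equation}

\paragraph{Step 2: forward error.}
Let $z=z(x)$, $\Delta^*=z(x^+)-z$ and $Q=\bar\Delta-\Delta^*$. Subtracting the recursions for $\bar\Delta$ and $\Delta^*$ gives
\[
Q_k=Q_{k-1}+\phi_k(\hat z_{k-1}+\bar\Delta_{k-1},x_k^+)-\phi_k(\hat z_{k-1}+\Delta^*_{k-1},x_k^+)+\chi_k(\hat z_{k-1})-\chi_k(z_{k-1}),
\]
where $\chi_k(y)=\phi_k(y+\Delta^*_{k-1},x_k^+)-\phi_k(y,x_k)$. Assumption~\ref{as:smooth} bounds the Jacobian of $\chi_k$, so
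\[
\norm{Q_k}\le(1+\Lambda/B)\norm{Q_{k-1}}+\kappa\Big(\frac{\norm{\Delta^*_{k-1}}}B+\frac{\norm{h_k}}{\sqrt B}\Big)\norm{e_{k-1}} .
\]
By Lemma~\ref{lem:basic}(a), \eqref{eq:Z} and unrolling, $\norm{Q_k}\lesssim\kappa\eta Z(e)$. Now $e^+=e+Q+N$. Separating mean and variance and using \eqref{eq:N}, we get
\begin{equation}\label{eq:e}
\E\dn{e^+}^2\le\big(\dn e+C\kappa\eta\,(Z(e)+\eta)\big)^2+Cp\eta^2 .
\end{equation}

\paragraph{Step 3: backward error.}
Condition on $\omega$ as well. Abbreviate $\bJ_k=\bJ_k(\hat z_{k-1},x_k)$ and $\bJ_k^+=\bJ_k(\hat z^+_{k-1},x_k^+)$. Put
\[
\tilde\Delta=\lambda[\hat z^+,x^+]-\lambda[\hat z,x],\qquad X=\Delta'-\tilde\Delta=(e')^+-e' .
\]
Then $X_B=0$. Subtracting the recursion for $\tilde\Delta$ from \eqref{eq:bwd} gives
\begin{align*}
X_{k-1}&=(\bI+\bJ_k^+)^\top X_k+(\bJ_k^+-\bJ_k)^\top e'_k+\xi'_k,\\
\xi'_k&=(\omega'_k-1)\big[(\bJ_k^+)^\top(X_k+\tilde\Delta_k)+(\bJ_k^+-\bJ_k)^\top\hat\lambda_k\big].
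\end{align*}
Given $\omega'_{k+1},\dots,\omega'_B$, the vector $\xi'_k$ has mean zero. Hence
\[
\norm{\E_{\omega'}X_k}\lesssim R:=\sum_j\norm{\bJ_j^+-\bJ_j}\,\norm{e'_j}\lesssim\kappa(\dn\Delta+\eta)Z(e').
\]

Let $v_k=\E_{\omega'}\norm{X_k-\E_{\omega'}X_k}^2$. Noise enters only at $k\notin S$, where $\norm{\bJ_k^+-\bJ_k}\le\kappa\norm{\Delta_{k-1}}/B$. Also $\norm{\hat\lambda_k}\lesssim G+\norm{e'_k}$. By \eqref{eq:p},
\[
v_{k-1}\le\Big(1+\frac CB\Big)v_k+\frac{Cp}B\Big(R^2+\norm{\tilde\Delta_k}^2+\norm{\Delta_{k-1}}^2\big(L^2+\kappa^2\norm{e'_k}^2\big)\Big).
\]
Lemma~\ref{lem:basic}(b) gives $\norm{\tilde\Delta_k}\lesssim L(\dn\Delta+\eta)$. Unroll, then average over $\omega$ using \eqref{eq:N}:
\[
\E R^2\lesssim\kappa^2\eta^2Z(e')^2,\qquad \E v_k\lesssim p\eta^2\big(L^2+\kappa^2Z(e')^2\big).
\]
Separating mean and variance in $\omega'$ and applying Minkowski's inequality in $\omega$, we obtain
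\begin{equation}\label{eq:eprime}
\E\dn{(e')^+}^2\le\big(\dn{e'}+C\kappa\eta Z(e')\big)^2+CpL^2\eta^2 .
\end{equation}

\paragraph{Step 4: the reset.}
By \eqref{eq:eta}, $\kappa\eta=a\sqrt{pY}$. Apply $(\alpha+\sqrt Y\beta)^2\le(1+Y)(\alpha^2+\beta^2)$ to \eqref{eq:e} and \eqref{eq:eprime}. This gives
\[
\E[\cE^+\mid S,\text{no reset}]\le(1+Y)\Big(\cE+Ca^2p\big(L^2Z(e)^2+Z(e')^2\big)+CpL^2\eta^2\Big).
\]
A reset gives $\cE^+=0$, and the probability of no reset is $(1-p)/(1+Y)$. The factor $1+Y$ therefore cancels. Averaging over $S$ with \eqref{eq:eta} and \eqref{eq:Z} gives
\[
\E\,\cE^+\le(1-p+Ca^2p)\cE+Cpa^2\norm g^2 .
\]
The claim follows once $Ca^2\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The step $h=x^+-x$ satisfies $\E h=-\gamma g$, $\E\norm h^2=\gamma^2\norm g^2/p$ and $|h|^2\le p\norm h^2$. Moreover,
\begin{equation}\label{eq:inner}
-\inp{\nabla f(x)}g\le-\tfrac12\norm g^2+\tfrac12\norm{g-\nabla f(x)}^2 .
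\end{equation}
Lemmas \ref{lem:basic}(c) and \ref{lem:grad} therefore give
\[
\E f(x^+)\le f(x)-\frac\gamma2\norm g^2+\frac{\gamma C_1}2\cE+Cc\gamma\norm g^2 .
\]
Put $\Phi=f(x)-f^*+2\gamma C_1\cE/p$. By Lemma~\ref{lem:cache}, for small $c$,
\begin{equation}\label{eq:lyap}
\E\Phi^+\le\Phi-\frac\gamma4\norm g^2-\frac{\gamma C_1}2\cE
\le\Phi-\frac\gamma8\norm{\nabla f(x)}^2-\frac{\gamma C_1}4\cE .
\end{equation}
The second inequality uses $\norm{\nabla f(x)}^2\le2\norm g^2+2C_1\cE$.

We have $\Phi\ge0$ always and $\Phi\le\delta^0$ initially. Summing \eqref{eq:lyap} proves the bound on $\E\norm{\nabla f(\hat x)}^2$, and also gives $\sum_t\E\norm{g^t}^2\le4\delta^0/\gamma$. Under the additional hypothesis, the right side of \eqref{eq:lyap} is at most $(1-\min\{\gamma\mu/4,p/8\})\Phi$.

The parameter update and the sketched passes use $O(b)$ calls in expectation. A reset uses $2B+1$ calls and has probability at most $p+\E_SY=p+\norm g^2/(pG^2)$. Summing over the iterations proves the cost bound.

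For Remark~\ref{rem:proj}, write the projected update of block $k$ as $x_k-\frac\gamma p\tilde g_k$. Lemma~\ref{lem:cache} holds with $\tilde g$ in place of $g$, by the same proof. The projection inequality $\inp g{\tilde g}\ge\norm{\tilde g}^2$ replaces \eqref{eq:inner} by
\[
-\inp{\nabla f(x)}{\tilde g}\le-\tfrac12\norm{\tilde g}^2+\tfrac12\norm{g-\nabla f(x)}^2 .
\]
Projections are nonexpansive, so the gradient mapping is within $\norm{g-\nabla f(x)}$ of $\tilde g$. The rest of the argument is unchanged. \qed

\subsection{A chain function for the lower bounds}

Put $q(y)=\sqrt{1+\norm y^2}$ and $\pi(y)=y/q(y)$. The map $\pi=\nabla q$ and its first two derivatives are bounded independently of the dimension. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\lesssim\Psi$.

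Let $\mathcal X$ be a Euclidean space and $\theta\in(0,1]$. Take vectors $U_i,W_i\in\mathcal X$, $i\in[M]$, with $\norm{U_i}=1$ and $\norm{W_i}=1/\theta$. We call the components $\zeta_i$ of $\zeta\in\mathcal X^M$ its \emph{links}. Put
\[
s_i=\inp{U_i}{\pi(\zeta_i)},\qquad \Psi_i=\Psi(s_i),\qquad \Psi_0=1,\qquad \Sigma_i=\sum_{j=i}^M\Psi_j,
\]
and define
\begin{align*}
F_U(\zeta)&=\sum_{i=1}^M\big[\tfrac14q(\zeta_i)-\Psi_{i-1}(1+s_i)\big],\\
H(\zeta)&=F_U(\zeta)-\sum_{i=1}^M\Psi_{i-1}\exp(-\Sigma_i)\inp{W_i-U_i}{\pi(\zeta_i)} .
\end{align*}
Let $H^{(j)}$ be given by the same formula with $\Psi_i$ replaced by $0$ for all $i\ge j$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0$ such that:
\begin{enumerate}
\item[(a)] $F_U(0)-\inf F_U\le2M$;
\item[(b)] $\norm{\nabla F_U(\zeta)}\ge1/8$ whenever $s_M<1/2$;
\item[(c)] $\norm{\nabla H}\le C_0(\sqrt M+1/\theta)$ and $\norm{\nabla^2H}\le C_0/\theta$;
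\item[(d)] $H=H^{(j)}$ on the open set where $s_i<1/4$ for all $i\ge j$, and $H^{(j)}$ depends only on $U_1,\dots,U_{j-1}$ and $W_1,\dots,W_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $F_U(0)\le M/4$ and $F_U\ge M/4-2M$.

(b) Let $i$ be the first index with $s_i<1/2$, so that $\Psi_{i-1}=1$. Write $s,q,\pi$ for the values at $\zeta_i$. The gradient of $F_U$ in $\zeta_i$ is
\[
v=\tfrac14\pi-\frac\beta q(U_i-s\pi),
\]
where $\beta=1+\Psi'(s)(1+s_{i+1})\ge1$ if $i<M$, and $\beta=1$ if $i=M$. Thus
\[
\inp v{U_i}=\frac s4-\frac\beta q(1-s^2),\qquad
\inp v\pi=\frac14\Big(1-\frac1{q^2}\Big)-\frac{\beta s}{q^3}.
\]
If $s\le-1/2$, or if $|s|<1/2$ and $\beta/q\ge1/3$, the first quantity is at most $-1/8$. Otherwise $q>3$, and the second quantity is at least $2/9-1/54>1/8$.

(c) Each summand of $F_U$ involves at most two adjacent links and has bounded first and second derivatives. So $\norm{\nabla F_U}\lesssim\sqrt M$ and $\norm{\nabla^2F_U}\lesssim1$. Next,
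\[
\theta(F_U-H)=\sum_i\exp(-\Sigma_i)P_i,\qquad P_i=\Psi_{i-1}\inp{\theta(W_i-U_i)}{\pi(\zeta_i)} .
\]
Differentiate along a unit vector $h$, and put $n_i=\norm{h_{i-1}}+\norm{h_i}$ with $h_0=0$. Then $\sum_in_i^2\le4$ and
\[
|P_i|\lesssim\Psi_{i-1},\quad |P_i'|\lesssim n_i\sqrt{\Psi_{i-1}},\quad |P_i''|\lesssim n_i^2,\quad
|\Sigma_i'|\lesssim\sqrt{\Sigma_i},\quad |\Sigma_i''|\lesssim1 .
\]
Since $\Sigma_{i-1}-\Sigma_i=\Psi_{i-1}\in[0,1]$,
\[
\sum_i\Psi_{i-1}(1+\Sigma_i)\exp(-\Sigma_i)\le\int_0^\infty(1+\tau)\exp(1-\tau)\,d\tau\lesssim1 .
\]
The product rule and Cauchy--Schwarz now bound the first two derivatives of $\theta(F_U-H)$ by a constant.

(d) The first claim is immediate. In $H^{(j)}$, the terms with $i>j$ reduce to $q(\zeta_i)/4$. The two terms with $i=j$ add up to $q(\zeta_j)/4-\Psi_{j-1}(1+\inp{W_j}{\pi(\zeta_j)})$, so $U_j$ cancels.
\end{proof}

\subsection{Embedding the chain in an orthogonal network}\label{app:embed}

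Let $\mathcal X=\mathcal Y\times\RR^d$, and call the second factor the \emph{register}. The activation space is $\mathcal X^M$, and $z_0=0$. Put $n=\lfloor B/2\rfloor$.

Each of the first $B-n$ layers has a parameter $x_k\in\mathcal Y^M$ and adds $x_k/\sqrt B$ to the $\mathcal Y$-components. Together they produce $y=B^{-1/2}\sum_{k\le B-n}x_k$, with zero registers. The remaining $n$ \emph{mixing layers} ignore their parameters. Each applies to each link an orthogonal map at distance at most $r$ from the identity. Assumption~\ref{as:layers} then holds with $\Lambda=0$, and all layer Jacobians are constant.

Let $\bR_i$ be the product of the mixing maps on link $i$. We will choose unit vectors $u_i\in\mathcal Y$ and $V_i\in\RR^d$ such that
\begin{equation}\label{eq:transmit}
\inp{(0,V_i)}{\bR_i(w,0)}=\theta\inp{u_i}w\qquad\text{for all }w\in\mathcal Y .
\end{equation}
Put $U_i=\bR_i(u_i,0)$, $W_i=(0,V_i)/\theta$ and $\ell(z)=A\,H(z/\rho)$, where
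\[
A=\frac{512C_0\varepsilon}{\theta L},\qquad \rho=\frac A{\sqrt{512\varepsilon}},\qquad M=\Big\lfloor\frac{\delta^0}{2A}\Big\rfloor .
\]
By \eqref{eq:transmit} and orthogonality, $H=F_U$ on the linear space of possible network outputs. Hence $f(x)=A\,F_u(y/\rho)$.

Lemma~\ref{lem:chain} shows that $f(0)-f^*\le\delta^0$, that $\nabla\ell$ is $L$-Lipschitz, and that
\[
\norm{\nabla\ell}\lesssim\sqrt{\theta L\delta^0}+\sqrt\varepsilon/\theta .
\]
Thus all assumptions hold, $M\ge2$ and $M\asymp\theta L\delta^0/\varepsilon$, provided that for a small absolute constant $c'$,
\begin{equation}\label{eq:range}
\theta L\delta^0\le c'G^2,\qquad \varepsilon\le c'\min\{\theta^2G^2,\theta L\delta^0\}.
\end{equation}
Since $(B-n)/B\ge1/2$, Lemma~\ref{lem:chain}(b) also gives
\begin{equation}\label{eq:large}
\inp{u_M}{\pi(y_M/\rho)}<\tfrac12\quad\Longrightarrow\quad\norm{\nabla f(x)}^2\ge4\varepsilon .
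\end{equation}

\subsection{Proof of Theorem~\ref{thm:rand}}

We construct a random network and a number $N\gtrsim BL_\star\delta^0/\varepsilon$ with the following property:
\begin{quote}
$(*)$ Every deterministic algorithm that makes at most $N$ calls outputs a point with $\norm{\nabla f}^2\ge4\varepsilon$ with probability at least $9/10$.
\end{quote}
This suffices. An algorithm whose expected cost is at most $N/4$ on every network stops within $N$ calls with probability at least $3/4$. Truncate it after $N$ calls, condition on its random seed, and apply $(*)$. With probability at least $1/2$, its original output has $\norm{\nabla f}^2\ge4\varepsilon$. So it is not $\varepsilon$-accurate.

\paragraph{Case 1: $p_\star L\ge\nu$.}
Use the network of Appendix~\ref{app:embed} with $\mathcal Y=(\RR^d)^n$, whose factors we call \emph{channels}. Draw uniform unit vectors $V_i$ and Haar orthogonal $d\times d$ matrices $\bO_{ik}$, all independently. Put $\alpha=p_\star/(32\sqrt B)\le r$. In link $i$, mixing layer $k$ acts only on channel $k$ and the register:
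\[
(w_k,v)\mapsto\big(\cos\alpha\;w_k-\sin\alpha\;\bO_{ik}^\top v,\ \ \sin\alpha\;\bO_{ik}w_k+\cos\alpha\;v\big).
\]
This map is orthogonal and lies within $\alpha$ of the identity.

Starting from $(w,0)$, the final register is $\sum_k\sin\alpha\,(\cos\alpha)^{n-k}\bO_{ik}w_k$. So \eqref{eq:transmit} holds with
\[
u_i=(\beta_k\bO_{ik}^\top V_i)_{k=1}^n,\qquad \beta_k=\sin\alpha\,(\cos\alpha)^{n-k}/\theta,
\]
where $\theta$ is chosen to make $\sum_k\beta_k^2=1$. Since $(\cos\alpha)^{2n}\ge1-n\alpha^2\ge1/2$, we have $\beta_k^2\le2/n$ and $\theta\asymp p_\star$. In particular, \eqref{eq:range} holds.

On the input $(u_i,0)$, the register always has norm at most $\alpha\sqrt n\le1/32$. Channel $k$ therefore moves by at most $\alpha^2\beta_k/2+\alpha^2\sqrt n$, and so $\norm{U_i-(u_i,0)}\le1/16$. Consider a loss call at $z=\rho\zeta$, and let $\xi_{ik}$ be channel $k$ of $\pi(\zeta_i)$. Then
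\begin{equation}\label{eq:gate}
s_i\le\frac1{16}+\sum_{k=1}^n\beta_k\inp{V_i}{\bO_{ik}\xi_{ik}},\qquad \sum_k\norm{\xi_{ik}}^2\le1 .
\end{equation}

Put $m=\lfloor n/128\rfloor+1$ and $N=(M-1)m$. Divide the calls into $M-1$ consecutive stages of length $m$. Define an \emph{ideal run}, in which layer calls are answered exactly and loss calls in stage $j$ use $H^{(j)}$ instead of $H$. At the start of stage $j$, add $V_j$ and all $\bO_{ik}$ with $i<j$ to the history. By Lemma~\ref{lem:chain}(d), loss calls reveal nothing further. A call to mixing layer $k$ is answered by at most four products of each $\bO_{ik}$, or its transpose, with vectors. Add these products to the history too.

Fix a loss call in stage $j$ of the ideal run. For $i\ge j$, the terms of \eqref{eq:gate} are of three kinds.
\begin{itemize}
\item If $i>j$, then $V_i$ is independent of $\bO_{ik}\xi_{ik}$. Their inner product has second moment at most $1/d$.
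\item Suppose that $i=j$ and layer $k$ has already been called in this stage. There are at most $n/128$ such layers. By Cauchy--Schwarz, together they contribute at most $\sqrt{2/128}=1/8$.
\item Suppose that $i=j$ and layer $k$ has not yet been called in this stage. Its earlier calls determine $\bO_{jk}$ on a subspace $E$ of dimension at most $4N$. The subspace $E'=\bO_{jk}E$ was determined before $V_j$ was revealed. So the projection of $V_j$ onto $E'$ has second moment at most $4N/d$.

Given the history, $\bO_{jk}$ restricts to a uniformly random isometry from $E^\perp$ onto $(E')^\perp$. This follows from Haar invariance, by conditioning on one product at a time. Hence the component of $\xi_{jk}$ in $E^\perp$ contributes a term with conditional second moment at most $1/(d-4N)$.
\end{itemize}
Finally, $V_M$ is independent of the output and of all the matrices. By \eqref{eq:transmit}, the output satisfies $\E\inp{u_M}{\pi(y_M/\rho)}^2\le1/(\theta^2d)$.

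The numbers $N,M,n,\theta$ do not depend on $d$. For large $d$, Markov's inequality and a union bound give an event of probability at least $9/10$ with two properties. Every loss call in every stage $j$ has $s_i<1/4$ for all $i\ge j$, and the output satisfies the premise of \eqref{eq:large}. On this event, Lemma~\ref{lem:chain}(d) and induction over the calls show that the true run equals the ideal run. This proves $(*)$, with $N\gtrsim Bp_\star L\delta^0/\varepsilon$.

\paragraph{Case 2: $\nu>p_\star L$.}
Use scalar activations, $z_0=0$, $\ell(z)=Gz$ and
\[
\phi_k(z,x_k)=\frac AG\,F_{U^k}(x_k/\rho),
\]
where all $U^k_i$ are independent uniform unit vectors in $\RR^d$. Choose
\[
A=\frac{512C_0\varepsilon}{B\nu},\qquad \rho=A\sqrt{\frac B{512\varepsilon}},\qquad
M=\Big\lfloor\frac{\delta^0}{2BA}\Big\rfloor\asymp\frac{\nu\delta^0}\varepsilon .
\]
Apply Lemma~\ref{lem:chain} with $W=U$ and $\theta=1$. It shows that $G\bK_k$ is $\nu$-Lipschitz, that $f(0)-f^*\le\delta^0$, and that $G\norm{\bK_k}\lesssim\sqrt{\nu\delta^0/B}$. Since $\bJ_k=0$ and $\nu\delta^0\le cG^2$, all assumptions hold. Each block with $s_M<1/2$ contributes at least $8\varepsilon/B$ to $\norm{\nabla f}^2$.

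Put $N=\lfloor BM/2\rfloor$. In the ideal run, answer the $j$th call to layer $k$ using $H^{(j)}$ if $j\le M$, and exactly afterwards. Before the $j$th call, the vectors $U_i^k$ with $i\ge j$ are still uniform given the history. Their inner products with any vector of norm at most $1$ determined by that history have second moment at most $1/d$.

For large $d$, the following therefore holds with probability at least $9/10$. The true and ideal runs coincide, and the output has $s_M<1/2$ in every layer that was called fewer than $M$ times. There are at least $B/2$ such layers, so $\norm{\nabla f}^2\ge4\varepsilon$. This proves $(*)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

If $\nu\ge L$, the construction of Case 2 applies and gives the result. Otherwise, use the network of Appendix~\ref{app:embed} with $\mathcal Y=\RR^d$, and put $m=\lfloor n/2\rfloor$.

For each link $i$ we will choose $u_i$, $V_i$ and a set $I_i$ of $n-m$ mixing layers. Each layer in $I_i$ rotates $(u_i,0)$ towards $(0,V_i)$ by the angle $1/(5(n-m))\le1/B$, and fixes the orthogonal complement of their plane. The other layers fix link $i$. Then \eqref{eq:transmit} holds with $\theta=\sin\frac15<\frac14$, condition \eqref{eq:range} holds, and
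\[
U_i=\big(\cos\tfrac15\;u_i,\ \theta V_i\big).
\]

Suppose that the algorithm always stops within $N=(M-1)m$ calls, and take $d>2N+1$. Divide the calls into stages of length $m$. Stages after termination, including stage $M$, are empty. By \emph{query vectors} we mean the arguments $z$ and $\lambda$ of the calls. The adversary handles stage $j$ as follows.
\begin{enumerate}
\item At the start, it chooses $V_j$ orthogonal to the register of link $j$ in all earlier query vectors.
\item It answers layer calls as if the mixing layers fixed all links $i\ge j$. It answers loss calls using $H^{(j)}$.
\item At the end, it chooses $I_j$ among the mixing layers not called in this stage. It chooses $u_j$ orthogonal to the $\mathcal Y$-component of link $j$ in all query vectors so far. For $j=M$, it also makes $u_M$ orthogonal to the component $y_M$ of the output.
\end{enumerate}

These answers agree with the final network. Before stage $j$, all query vectors are orthogonal to the plane of rotation of link $j$. During stage $j$, no layer in $I_j$ is called. So the answers to layer calls are correct. A loss call in stage $j$ has $s_j\le\theta<1/4$ and $s_i=0$ for $i>j$, so its answer is correct by Lemma~\ref{lem:chain}(d).

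By \eqref{eq:large}, the output has $\norm{\nabla f}^2\ge4\varepsilon$. An $\varepsilon$-accurate algorithm must therefore make more than $N\gtrsim BL\delta^0/\varepsilon$ calls on some network. \qed

\section{Discussion about the scope of the results}\label{app:scope}

Like the theory of \cite{rpt}, our results concern exact gradients. We do not determine the optimal cost when data are also sampled, or when layers have unequal prices and constants. We report no experiments.

The constants in the upper bound grow exponentially with $\Lambda$. For $r\gg1/B$, that bound requires layers that are almost nonexpansive, which is stronger than stability on average at initialization. CST gains more than a constant only when $\nu\ll L$ and $r\ll B^{-1/2}$. Theorem~\ref{thm:rand} shows that these two conditions are necessary for every method.

The lower bounds are worst-case statements in high dimension, and they treat layers as black boxes. They do not exclude gains on particular networks, or gains for methods that use an explicit formula for a layer.

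\end{document}
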